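# RESIDUAL BARRIERS AND GLOBAL ERROR BOUNDS FOR SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Huang proved a two-sided global quadratic error bound for the Moreau–Yosida regularized dual gap function of a set-valued mixed variational inequality, assuming strong pseudomonotonicity with respect to the solution. We prove such a bound for the distance to the set of Minty solutions, assuming that this set is nonempty and that the residual satisfies a barrier condition of mountain pass type. This condition is strictly weaker than linear growth of the residual. The mapping is upper semicontinuous with nonempty compact convex values. In infinite dimensional Hilbert spaces we also assume an asymptotic form of quasimonotonicity, which cannot be omitted. For continuous unconstrained problems in $\mathbb R^n$, $n\ge2$, whose residual is positive away from the Minty solution and grows at most linearly, the barrier condition is the weakest hypothesis on the residual that guarantees the bound. We also find the best constants when the barrier condition is strengthened to linear growth, and under the original hypothesis.

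2020 *Mathematics Subject Classification*: 90C33, 49J40, 47J20.

*Key words and phrases*: Mixed variational inequality, Gap function, Global error bound, Minty solution, Metric subregularity, Continuation.

## 1. INTRODUCTION

A gap function turns a variational inequality into a minimization problem with optimal value zero. It is most useful when it is smooth and its value controls the distance to the solutions. Global estimates of this kind are usually derived from some form of strong monotonicity, which restricts the *direction* of the underlying mapping. This paper asks what information on the *size* of the residual can take its place.

In what follows, $\mathbb H$ is a real Hilbert space and $\Phi:\mathbb H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The mapping $F:\mathbb H\rightrightarrows\mathbb H$ is upper semicontinuous and has nonempty compact convex values. The set-valued mixed variational inequality asks for $x^*\in\operatorname{dom}\Phi$ such that

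$$\exists u^*\in F(x^*):\quad \langle u^*,y-x^*\rangle+\Phi(y)-\Phi(x^*)\ge0,\qquad\forall y\in\operatorname{dom}\Phi. \tag{1.1}$$

The classical problem is the case where $F$ is single-valued and $\Phi$ is the indicator function $\delta_K$ of a closed convex set. The solution set $S$ of (1.1) is the zero set of $T=F+\partial\Phi$. The *residual* is

$$\rho(y)=\operatorname{dist}(0,T(y)),$$

with $\rho(y)=+\infty$ if $T(y)=\emptyset$. For $\beta\in\mathbb R$ and $\lambda>0$, put

$$h_\beta(x)=\sup_{y\in\operatorname{dom}\Phi,\ v\in F(y)}\{\langle v,x-y\rangle+\Phi(x)-\Phi(y)+\beta\|x-y\|^2\},$$

$$\varphi_{h,\beta,\lambda}(x)=\inf_{z\in\operatorname{dom}\Phi}\{h_\beta(z)+\lambda\|x-z\|^2\}.$$

We write $M_\beta=\{x:h_\beta(x)=0\}$ and $d_\beta(x)=\operatorname{dist}(x,M_\beta)$. The points of $M_0$ are the Minty solutions. One always has $M_\beta\subset S$, so an upper bound for $d_\beta$ is an error bound for (1.1). If $F$ is $\Phi$-pseudomonotone, then $M_0=S$.

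Extending results of Yamashita and Fukushima [19] and of Fan and Wang [10], Tang and Huang [18, Theorem 4.2] proved that

$$\tfrac12\min\{\beta,\lambda\}\|x-x^*\|^2\le\varphi_{h,\beta,\lambda}(x)\le\lambda\|x-x^*\|^2,\qquad\forall x\in\mathbb H, \tag{1.2}$$

if $0<\beta\le\mu$ and $F$ is $\Phi$-strongly pseudomonotone with respect to $x^*$ with modulus $\mu$. In our notation their hypothesis reads $x^*\in M_\mu$. It forces $S=\{x^*\}$ and $\rho(y)\ge\mu\|y-x^*\|$. Hung et al. [13] obtained related bounds for variational–hemivariational inequalities with strongly monotone data.

Several results do without strong monotonicity. Marcotte and Zhu [15] related error bounds for the dual gap function to weak sharpness, and Charitha, Dutta and Luke [7] used weak sharpness of higher order for monotone problems. For regularized gap and D-gap functions of nonmonotone problems in $\mathbb R^n$, error bounds are known for polynomial data [8] and for certain locally Lipschitz mappings [14, 20].

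The closest estimate for $h_0$ that we know is Carlier's inequality [6] (see also [2, Theorem 4.2]). For maximal monotone $T$ it implies

$$h_0(x)\ge\gamma^{-1}\|x-(I+\gamma T)^{-1}x\|^2,\qquad\forall\gamma>0. \tag{1.3}$$

Quadratic growth of $h_0$ follows readily if $T$ is also globally metrically subregular, that is, if $\rho\ge\sigma\operatorname{dist}(\cdot,S)$ for some $\sigma>0$. Resolvents of nonmonotone mappings have recently been studied by Brito, Lara and Yuan [4] and by Soleymani, Farina and Jaillet [17].

We require neither monotonicity nor metric subregularity, and no modulus of continuity. Our barrier condition asks only that the residual be large on one surface crossing a tube around the segment from $x$ to a Minty solution. In infinite dimensions we also use a condition (Q), which holds for every compact perturbation of a $\Phi$-quasimonotone mapping and is automatic in finite dimensions. The results are as follows.

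- (i) Under (Q) and the barrier condition, with $\beta\ge0$ and $M_\beta\ne\emptyset$, the smooth convex function $\varphi_{h,\beta,\lambda}$ lies between two positive multiples of $d_\beta^2$ on all of $\mathbb H$ (Theorem 4.1). For $\beta=0$, solutions need not be unique, and non-Minty solutions may accumulate at $M_0$.
- (ii) If (Q) holds, $M_\beta\neq\emptyset$ and $\rho\ge\sigma d_\beta$, the bound holds for any real $\beta$, and we give the best constants. Under the hypothesis of Tang and Huang it holds for every $\beta\le\mu$ without (Q), which contains and sharpens (1.2) (Theorem 4.2).
- (iii) Let $\Phi=0$ on $\mathbb R^n$, $n\ge2$, and prescribe a continuous residual with $0<\rho(y)\le L\|y\|$ for $y\ne0$. The bound with $\beta=0$ holds for every continuous $F$ having this residual and the Minty solution $0$ if and only if the barrier condition holds (Theorem 4.3).

Examples show that (Q) cannot be omitted, and that the companion bound [18, Theorem 4.1] for the primal gap function does not extend in the same way.

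Section 2 contains the definitions and auxiliary facts. Section 3 treats the gap functions and proves the continuation lemma on which the estimates rest. The error bounds and their converse are in Section 4.

## 2. PRELIMINARIES

For $y\in\operatorname{dom}\Phi$ and $v,z\in\mathbb H$, we abbreviate

$$\ell(y,v;z)=\langle v,z-y\rangle+\Phi(z)-\Phi(y).$$

The function $\ell(y,v;\cdot)$ is convex and weakly lower semicontinuous, and it vanishes at $y$. We use two standard properties of upper semicontinuous mappings with compact values. First, $F$ maps compact sets to compact sets. Second, if a net $y_i$ converges in norm to $y$ and $v_i\in F(y_i)$, then a subnet of $v_i$ converges in norm to a point of $F(y)$.

**Definition 2.1.** We say that $F$

- (i) is *$\Phi$-pseudomonotone* if $\ell(y,v;z)\ge0$ implies $\ell(z,w;y)\le0$, for all $y,z\in\operatorname{dom}\Phi$, $v\in F(y)$ and $w\in F(z)$;
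- (ii) is *$\Phi$-quasimonotone* if $\ell(y,v;z)>0$ implies $\ell(z,w;y)\le0$, for all such $y,z,v,w$;
- (iii) satisfies *condition* (Q) if, for every bounded sequence $(y_n)$ in $\operatorname{dom}\Phi$ and all $v_n\in F(y_n)$,
$$\inf_{n\ne k}\ell(y_n,v_n;y_k)\le0.$$

Clearly (i) implies (ii), and (ii) implies (iii). Condition (Q) permits pairs of points that violate quasimonotonicity. It excludes only bounded sequences in which all pairs do so by a fixed margin.

**Proposition 2.1.** *Condition (Q) holds in each of the following cases:*

- (i) *$F=F_1+F_2$, where $F_1$ is $\Phi$-quasimonotone and $F_2$ maps bounded sets to relatively compact sets;*
- (ii) *$\mathbb H$ is finite dimensional;*
- (iii) *$F$ maps bounded sets to bounded sets, and $\limsup_n\langle v_n,y_n-y\rangle\ge0$ whenever $y_n\rightharpoonup y$ and $v_n\in F(y_n)$.*

*Proof.* Suppose that $(y_n)$ is bounded and $\ell(y_n,v_n;y_k)\ge\delta>0$ for all $n\ne k$. This property passes to subsequences, so we may assume that $y_n\rightharpoonup y$.

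(i) Write $v_n=a_n+b_n$ with $a_n\in F_1(y_n)$ and $b_n\in F_2(y_n)$. We may assume that $(b_n)$ converges in norm. Then $\langle b_n,y_k-y_n\rangle\to0$ as $n,k\to\infty$. For large $n\ne k$, both $\ell(y_n,a_n;y_k)$ and $\ell(y_k,a_k;y_n)$ are therefore positive, a contradiction.

(ii) Apply (i) with $F_1=0$.

(iii) Adding the inequalities for $(n,k)$ and $(k,n)$ gives $\langle v_n-v_k,y_n-y_k\rangle\le-2\delta$. We may assume that $(v_n)$ converges weakly and that $\langle v_n,y_n-y\rangle\to\gamma\ge0$. Letting $k\to\infty$ and then $n\to\infty$ gives $2\gamma\le-2\delta$, a contradiction. ∎

Case (iii) includes the bounded mappings that are pseudomonotone in the sense of Brezis [3].

**Definition 2.2.** Let $p,x\in\mathbb H$ and $r,\kappa>0$. An open set $V\subset\mathbb H$ is an *$(r,\kappa)$-barrier between $p$ and $x$* if $p\in V$, $\operatorname{dist}(x,V)\ge r$, and

$$\rho(y)\ge\kappa\quad\text{for all }y\in\operatorname{bd}V\text{ with }\operatorname{dist}(y,[p,x])\le r.$$

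Let $M$ be a nonempty closed set, $d=\operatorname{dist}(\cdot,M)$, and $\theta,\tau>0$. The *barrier condition* $\mathrm B(\theta,\tau)$ holds at $M$ if, for every $x\in\operatorname{dom}\Phi\setminus M$, there is a $(\theta d(x),\tau d(x))$-barrier between some $p\in M$ and $x$.

**Remark 2.1.** If $\rho\ge\sigma d$ with $\sigma>0$, then $\mathrm B(\theta,\sigma(1-\theta))$ holds for every $\theta\in(0,1)$. Indeed, one can take $V=\{y:d(y)<(1-\theta)d(x)\}$. Example 4.1 shows that the barrier condition is strictly weaker.

**Lemma 2.1.** ([18, Lemma 2.2]) *Let $x\in\operatorname{dom}\Phi$. If for every $z\in\operatorname{dom}\Phi$ there is $v\in F(x)$ with $\ell(x,v;z)\ge0$, then $x\in S$.*

The next two lemmas are needed only for Theorem 4.3. The first is a special case of a theorem of obstruction theory.

**Lemma 2.2.** ([11, Corollary 4.73]) *Let $(X,A)$ be a CW pair with $H^j(X,A;G)=0$ for every $j$ and every abelian group $G$. Then every continuous map from $A$ to a sphere $\mathbb S^k$, $k\ge1$, extends continuously to $X$.*

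**Lemma 2.3.** *Let $n\ge2$, let $D\subset\mathbb R^{n-1}$ be a closed ball centered at $0$, and put $C=[a_0,a_1]\times D$ and $\Lambda=[a_0,a_1]\times\partial D$. Let $J\subset C\setminus\Lambda$ be a smooth embedded arc joining the faces $\{a_0\}\times D$ and $\{a_1\}\times D$, which meets them transversally and only at its endpoints. Then $(a,u)\mapsto u/\|u\|$ extends from $\Lambda$ to a continuous map $C\setminus J\to\mathbb S^{n-2}$.*

*Proof.* Let $D_0=\{a_0\}\times D$, and let $q$ be the endpoint of $J$ in $D_0$. The arc has a tubular neighborhood in $C$ of the form $[0,1]\times\mathbb R^{n-1}$, in which $J$ is $[0,1]\times\{0\}$ and which meets $D_0$ in $\{0\}\times\mathbb R^{n-1}$ (see [12, Chapter 4, Section 6]). Consider the inclusions

$$(D_0,\partial D_0)\subset(D_0,D_0\setminus\{q\})\subset(C,C\setminus J).$$

The first induces isomorphisms in homology because $\partial D_0$ is a deformation retract of $D_0\setminus\{q\}$. The second does so by excision to the tubular neighborhood. The inclusion $(D_0,\partial D_0)\subset(C,\Lambda)$ is a homotopy equivalence. Hence $(C,\Lambda)\subset(C,C\setminus J)$ induces isomorphisms, and the exact sequence of the triple gives $H_*(C\setminus J,\Lambda)=0$.

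By the universal coefficient theorem, all cohomology groups of this pair vanish. The pair can be triangulated, since $C\setminus J$ is open in a polyhedron of which $\Lambda$ is a subpolyhedron. For $n\ge3$, Lemma 2.2 now applies. For $n=2$, the two components of $\Lambda$ lie in different components of $C\setminus J$, so a locally constant extension exists. ∎

## 3. GAP FUNCTIONS

### 3.1. The regularized dual gap function

The first lemma collects elementary facts. Its proof is Minty's classical argument (compare [18, Lemmas 3.4 and 3.5]), with $\beta$ of either sign.

**Lemma 3.1.** *Let $\beta\in\mathbb R$.*

- (i) *The function $h_\beta$ is nonnegative and equals $+\infty$ outside $\operatorname{dom}\Phi$. Moreover, $h_\beta-\beta\|\cdot\|^2$ is convex and lower semicontinuous. In particular, $M_\beta$ is closed.*
- (ii) *If $p\in M_\beta$, $x\in\operatorname{dom}\Phi$, $0<t<1$, $y=p+t(x-p)$ and $v\in F(y)$, then*
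$$\ell(y,v;x)\ge\beta t(1-t)\|x-p\|^2.$$
- (iii) *$M_\beta\subset S$. If $\beta>0$ and $p\in M_\beta$, then $S=\{p\}$.*
- (iv) *If $\beta\le0$, and either $F$ is $\Phi$-pseudomonotone or $F-\beta I$ is monotone, then $M_\beta=S$.*

*Proof.* (i) For $x\in\operatorname{dom}\Phi$, the choice $y=x$ gives $h_\beta(x)\ge0$. For other $x$, every term of the supremum is $+\infty$. The function $h_\beta-\beta\|\cdot\|^2$ is a supremum of sums of $\Phi$ and continuous affine functions.

(ii) Convexity gives $0\le(1-t)\ell(y,v;p)+t\ell(y,v;x)$. Since $h_\beta(p)=0$, we also have $\ell(y,v;p)\le-\beta t^2\|x-p\|^2$.

(iii) Let $t\downarrow0$ in (ii) along a sequence for which the chosen vectors $v$ converge to some $\bar v\in F(p)$. Lower semicontinuity of $\Phi$ gives $\ell(p,\bar v;x)\ge0$, so $p\in S$ by Lemma 2.1. If $q$ solves (1.1) with $u\in F(q)$, then $0\le\ell(q,u;p)\le-\beta\|p-q\|^2$. For $\beta>0$ this forces $q=p$.

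(iv) Let $q$ solve (1.1) with $u\in F(q)$, and let $y\in\operatorname{dom}\Phi$ and $v\in F(y)$. In the first case $\ell(y,v;q)\le0$. In the second case
$$\ell(y,v;q)=-\ell(q,u;y)-\langle v-u,y-q\rangle\le-\beta\|y-q\|^2.$$
In both cases $h_\beta(q)=0$. ∎

The next lemma is the main tool. If $h_\beta$ is small along a segment, it produces a nearby point of small residual, whose position can be controlled by an arbitrary continuous function. The idea comes from Browder's continuation theorem [5], and treating the parameter as one more unknown is the device of Solan and Solan [16]. The Galerkin scheme is classical (see [3]). Condition (Q) makes it converge in norm.

**Lemma 3.2.** *Assume (Q). Let $\beta\in\mathbb R$, $r,s>0$ and $p,x\in\mathbb H$, and put $z_t=p+t(x-p)$. Suppose that*

$$h_\beta(z_t)<(s+\beta)r^2,\qquad\forall t\in[0,1]. \tag{3.1}$$

*Then, for every continuous $g:\mathbb H\to\mathbb R$, there are $t\in[0,1]$ and $y\in\operatorname{dom}\Phi$ such that*

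$$s(z_t-y)\in T(y),\qquad(s+\beta)\|z_t-y\|^2\le h_\beta(z_t), \tag{3.2}$$

$$(t'-t)\,g(y)\ge0,\qquad\forall t'\in[0,1]. \tag{3.3}$$

*In particular, $\|z_t-y\|<r$ and $\rho(y)<sr$.*

*Proof.* By (3.1) and Lemma 3.1(i), we have $s+\beta>0$ and $[p,x]\subset\operatorname{dom}\Phi$. The tube
$$Z=\{z:\operatorname{dist}(z,[p,x])\le r\}$$
is bounded, closed and convex.

*Step 1. Finite dimensional problems.* Let $E$ be a finite dimensional subspace containing $p$ and $x$, and let $P_E$ be the orthogonal projection onto it. Let $\pi:E\to Z\cap E\cap\operatorname{dom}\Phi$ be the proximal map of the restriction of $\Phi+\delta_Z$ to $E$. Choose a closed ball $A\subset E$ containing $P_EF(Z\cap E)$. The mapping

$$(y,t,a)\mapsto\{\pi(y-a+s(z_t-y))\}\times\{P_{[0,1]}(t-g(y))\}\times P_EF(y)$$

sends the compact convex set $(Z\cap E)\times[0,1]\times A$ into itself. It is upper semicontinuous with nonempty compact convex values, so Kakutani's theorem gives a fixed point $(y_E,t_E,P_Ev_E)$ with $v_E\in F(y_E)$. The pair $(y_E,t_E)$ satisfies (3.3). The optimality condition for $\pi$ gives

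$$\ell(y_E,v_E;z)\ge s\langle z_{t_E}-y_E,z-y_E\rangle,\qquad\forall z\in Z\cap E. \tag{3.4}$$

*Step 2. Norm convergence.* Direct the subspaces $E$ by inclusion. There is a subnet $(y_i,t_i,v_i)$ such that
$$y_i\rightharpoonup y\in Z,\qquad t_i\to t,\qquad\|y_i-y\|^2\to\eta\ge0.$$
Each $z\in Z$ eventually belongs to the subspaces. Expanding the right side of (3.4) about $y$, we obtain

$$\liminf_i\ell(y_i,v_i;z)\ge s\langle z_t-y,z-y\rangle+s\eta,\qquad\forall z\in Z. \tag{3.5}$$

Suppose that $\eta>0$, and put $\delta=s\eta/2$. By (3.5) with $z=y$, and by weak convergence, there is $i_0$ such that

$$\ell(y_i,v_i;y)>\delta,\qquad s\langle z_t-y,y_i-y\rangle>-\delta,\qquad\forall i\ge i_0.$$

Here the value $\ell(y_i,v_i;y)=+\infty$ is allowed. Fix $i\ge i_0$. The first inequality and the weak lower semicontinuity of $\ell(y_i,v_i;\cdot)$ show that
$$\ell(y_i,v_i;y_j)>\delta\quad\text{for all sufficiently large }j.$$
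The second inequality and (3.5) with $z=y_i$ show that
$$\ell(y_j,v_j;y_i)>\delta\quad\text{for all sufficiently large }j.$$
Since the index set is directed, we can choose $i_1,i_2,\ldots\ge i_0$ inductively so that $\ell(y_{i_n},v_{i_n};y_{i_k})>\delta$ for all $n\ne k$. This contradicts (Q). Hence $y_i\to y$ in norm.

*Step 3. The limit.* Continuity of $g$ gives (3.3). Along a further subnet, $v_i\to v\in F(y)$. By (3.5) with $z=p$ and the lower semicontinuity of $\Phi$, we have $\Phi(y)<+\infty$. The same limit for general $z$ gives

$$\ell(y,v;z)\ge s\langle z_t-y,z-y\rangle,\qquad\forall z\in Z. \tag{3.6}$$

Taking $z=z_t$ yields $h_\beta(z_t)\ge(s+\beta)\|z_t-y\|^2$. By (3.1), $\|z_t-y\|<r$, so $y$ is an interior point of $Z$. Thus (3.6) says that $y$ is a local, hence global, minimizer of the convex function $\Phi+\langle v-s(z_t-y),\cdot\rangle$. This means that $s(z_t-y)\in v+\partial\Phi(y)$. ∎

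**Remark 3.1.** For $p=x$, $\beta=0$ and maximal monotone $T$, (3.2) is the known estimate (1.3) with $\gamma=1/s$. The additional relation (3.3) is what allows us to place $y$ on a barrier.

### 3.2. The Moreau–Yosida regularization of $h_\beta$

**Proposition 3.1.** *Let $\beta\in\mathbb R$, $M_\beta\ne\emptyset$ and $\lambda>0$.*

- (i) *If $\lambda+\beta>0$, then $\varphi_{h,\beta,\lambda}$ is Fréchet differentiable with a Lipschitz gradient. It is convex if $\beta\ge0$.*
- (ii) *If $h_\beta\ge c\,d_\beta^2$ on $\operatorname{dom}\Phi$ for some $c>0$, then*

$$\frac{c\lambda}{c+\lambda}\,d_\beta(x)^2\le\varphi_{h,\beta,\lambda}(x)\le\lambda\,d_\beta(x)^2,\qquad\forall x\in\mathbb H. \tag{3.7}$$

*Proof.* (i) The function $k=h_\beta-\beta\|\cdot\|^2$ is proper, convex and lower semicontinuous. Completing the square gives

$$\varphi_{h,\beta,\lambda}(x)=\inf_{z\in\mathbb H}\Big\{k(z)+(\lambda+\beta)\Big\|z-\frac{\lambda x}{\lambda+\beta}\Big\|^2\Big\}+\frac{\lambda\beta}{\lambda+\beta}\|x\|^2.$$

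The Moreau envelope of such a function $k$ is convex and has a Lipschitz Fréchet gradient [1, Chapter 12].

(ii) The upper bound follows by restricting the infimum to $z\in M_\beta$. For the lower bound, use

$$c\,d_\beta(z)^2+\lambda\|x-z\|^2\ge\frac{c\lambda}{c+\lambda}\big(d_\beta(z)+\|x-z\|\big)^2\ge\frac{c\lambda}{c+\lambda}\,d_\beta(x)^2.\qquad∎$$

**Remark 3.2.** For $\beta\ge0$, the convexity and differentiability in (i) are contained in [18, Theorem 3.3].

## 4. ERROR BOUNDS

We begin with a pointwise estimate, in which a single barrier bounds the gap function from below.

**Lemma 4.1.** *Assume (Q), and let $\beta\ge0$ and $p\in M_\beta$. If there is an $(r,\kappa)$-barrier between $p$ and $x$, then*

$$h_\beta(x)\ge\kappa r+\beta r^2.$$

*Proof.* Suppose not, and put $s=\kappa/r$. Since $h_\beta$ is convex and $h_\beta(p)=0$, condition (3.1) holds. Let $V$ be the barrier, and let
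$$g(y)=\operatorname{dist}(y,V)-\operatorname{dist}(y,\mathbb H\setminus V).$$
This function is negative on $V$, zero on $\operatorname{bd}V$, and positive elsewhere. Take $t$ and $y$ from Lemma 3.2.

If $g(y)>0$, then $t=0$ by (3.3). Now (3.2) gives $y=p$, although $g(p)<0$.

If $g(y)<0$, then $t=1$. Thus $y\in V$ and $\|x-y\|<r$, although $\operatorname{dist}(x,V)\ge r$.

If $g(y)=0$, then $y\in\operatorname{bd}V$, $\operatorname{dist}(y,[p,x])<r$ and $\rho(y)<sr=\kappa$. This also contradicts Definition 2.2. ∎

**Theorem 4.1.** *Assume (Q), and let $\beta\ge0$ and $M_\beta\ne\emptyset$. Suppose that $\mathrm B(\theta,\tau)$ holds at $M_\beta$, and put $c=\tau\theta+\beta\theta^2$. Then, for every $\lambda>0$, the function $\varphi_{h,\beta,\lambda}$ is convex, has a Lipschitz gradient, and satisfies*

$$\frac{c\lambda}{c+\lambda}\operatorname{dist}(x,M_\beta)^2\le\varphi_{h,\beta,\lambda}(x)\le\lambda\operatorname{dist}(x,M_\beta)^2,\qquad\forall x\in\mathbb H. \tag{4.1}$$

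*The left inequality remains true with $S$ in place of $M_\beta$. Both do if $F$ is $\Phi$-pseudomonotone, in which case (Q) is automatic.*

*Proof.* Let $x\in\operatorname{dom}\Phi\setminus M_\beta$. Lemma 4.1 with $r=\theta d_\beta(x)$ and $\kappa=\tau d_\beta(x)$ gives $h_\beta(x)\ge c\,d_\beta(x)^2$. Now apply Proposition 3.1. The statements about $S$ follow from Lemma 3.1(iii) and (iv). ∎

Lemma 4.1 also converts local or Hölder-type information on the residual into a global bound.

**Corollary 4.1.** *Assume (Q) and $M_0\ne\emptyset$. For $t>0$, put*
$$\omega(t)=\sup_{0<t'\le t}\ \inf\{\rho(y):d_0(y)=t'\}.$$
*Then, for all $\lambda>0$ and $x\notin M_0$,*

$$\varphi_{h,0,\lambda}(x)\ge\tfrac14d_0(x)\min\big\{\omega\big(\tfrac14d_0(x)\big),\ \lambda d_0(x)\big\}.$$

*Proof.* Write $d=d_0(x)$, and let $z\in\operatorname{dom}\Phi$. If $\|x-z\|\ge d/2$, then $\lambda\|x-z\|^2\ge\lambda d^2/4$. Otherwise $d_0(z)>d/2$. Given $0<\kappa<\omega(d/4)$, choose $t'\in(0,d/4]$ such that $\rho\ge\kappa$ on $\{d_0=t'\}$. Then $\{d_0<t'\}$ is a $(d/4,\kappa)$-barrier between any point of $M_0$ and $z$. Hence $h_0(z)\ge\kappa d/4$, and the assertion follows. ∎

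**Example 4.1.** Let $\Phi=0$, and let $F$ be continuous and single-valued, with (Q) and $\langle F(y),y\rangle\ge0$ for all $y$. Suppose that $\|F(y)\|\ge\|y\|$ is known only on the spheres $\|y\|=2^k$, $k\in\mathbb Z$. For $x\ne0$, choose $k$ with $\|x\|/4<2^k\le\|x\|/2$. The open ball of radius $2^k$ about $0$ is an $(\|x\|/2,\|x\|/4)$-barrier between $0$ and $x$. By Lemma 4.1, $M_0=\{0\}$, and (4.1) holds with $\beta=0$ and $c=1/8$.

A simple instance is the quasimonotone mapping
$$F(y)=\big(\cos^2(\pi\log_2\|y\|)+e^{-1/\|y\|}\big)y,\qquad F(0)=0.$$
Here $S=\{0\}$, but no estimate $\rho(y)\ge\sigma\|y\|^q$ with $\sigma,q>0$ holds near $0$. If the exponential term is deleted, (4.1) still holds, although spheres of non-Minty solutions accumulate at $0$.

When the residual grows linearly, $\beta$ may have either sign and the best constants can be found. For $\sigma>0$ and $\beta\in\mathbb R$, put

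$$c(\sigma,\beta)=\max_{0\le\theta\le1}\{\sigma\theta(1-\theta)+\beta\theta^2\}=\begin{cases}\dfrac{\sigma^2}{4(\sigma-\beta)},&\beta\le\sigma/2,\\[2mm]\beta,&\beta\ge\sigma/2.\end{cases}$$

**Theorem 4.2.** *Let $\sigma,\lambda>0$ and $\beta\in\mathbb R$. Assume one of the following:*

- (i) *(Q) holds, $M_\beta\ne\emptyset$, and $\rho(y)\ge\sigma d_\beta(y)$ for all $y$;*
- (ii) *$M_\sigma\ne\emptyset$ and $\beta\le\sigma$.*

*Then $M_\beta=S$ and, with $c=c(\sigma,\beta)$,*

$$\frac{c\lambda}{c+\lambda}\operatorname{dist}(x,S)^2\le\varphi_{h,\beta,\lambda}(x)\le\lambda\operatorname{dist}(x,S)^2,\qquad\forall x\in\mathbb H. \tag{4.2}$$

*In each case, both constants are best possible for all admissible $\sigma,\beta,\lambda$.*

*Proof.* (i) Since $\rho$ vanishes on $S$ and $M_\beta$ is a closed subset of $S$, we have $M_\beta=S$. Let $x\in\operatorname{dom}\Phi\setminus S$ and $0<\theta<1$. Put $d=d_\beta(x)$, $r=\theta d$ and $\kappa=\sigma(1-\theta)d$. Suppose that $h_\beta(x)<\kappa r+\beta r^2$. Lemma 3.2 with $p=x$, $s=\kappa/r$ and $g=0$ gives $y$ with $\|y-x\|<r$ and $\rho(y)<\kappa$. But $\rho(y)\ge\sigma(d-r)=\kappa$. Therefore

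$$h_\beta(x)\ge\big(\sigma\theta(1-\theta)+\beta\theta^2\big)d_\beta(x)^2,\qquad\forall\theta\in(0,1). \tag{4.3}$$

(ii) Let $p\in M_\sigma$. By Lemma 3.1, $M_\sigma\subset M_\beta\subset S=\{p\}$. For $x\in\operatorname{dom}\Phi$, take $y=x+\theta(p-x)$ and $v\in F(y)$. Lemma 3.1(ii), applied with $\sigma$ in place of $\beta$, gives $\ell(y,v;x)\ge\sigma\theta(1-\theta)\|x-p\|^2$. Hence (4.3) holds again.

In both cases, (4.2) follows from (4.3) and Proposition 3.1(ii).

For sharpness, take $\mathbb H=\mathbb R$, $\Phi=\delta_{[0,\infty)}$ and $F(y)=\sigma'y$, where $\sigma'=\max\{\sigma,\beta\}$. Then $h_\beta(0)=0$. For $x>0$, the substitution $y=(1-\theta)x$ gives
$$h_\beta(x)=x^2\sup_{\theta\le1}\{\sigma'\theta-(\sigma'-\beta)\theta^2\}=c\,x^2.$$
This problem satisfies (i), and also (ii) if $\beta\le\sigma$. The left inequality of (4.2) is an equality for $x\ge0$, and the right one is an equality for $x\le0$. ∎

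**Remark 4.1.** Case (ii) with $\sigma=\mu$ contains [18, Theorem 4.2]. Indeed, $c\ge\beta$, so $c\lambda/(c+\lambda)\ge\frac12\min\{\beta,\lambda\}$ for $\beta>0$. The lower constant in (1.2) tends to $0$ with $\beta$, whereas the one in (4.2) is at least $\mu\lambda/(\mu+4\lambda)$ for all $\beta\in[0,\mu]$.

For maximal monotone $T$ and $\beta=0$, case (i) is a consequence of (1.3). Its point here is that monotonicity is not needed. By Lemma 3.1(iv), for $\beta<0$ it also applies to problems with no Minty solution, provided that $F-\beta I$ is monotone, (Q) holds, $S\ne\emptyset$ and $T$ is globally metrically subregular.

We now prove a converse to Theorem 4.1. It concerns the class of all problems with a given residual. An individual problem may still have an error bound for other reasons.

**Theorem 4.3.** *Let $\mathbb H=\mathbb R^n$ with $n\ge2$, let $\Phi=0$, and let $\lambda>0$. Let $m:\mathbb R^n\to\mathbb R$ be continuous, with $0<m(y)\le L\|y\|$ for $y\ne0$. Denote by $\mathcal F(m)$ the set of continuous mappings $F:\mathbb R^n\to\mathbb R^n$ such that*
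$$\|F(y)\|=m(y),\qquad\langle F(y),y\rangle\ge0,\qquad\forall y\in\mathbb R^n.$$
*For these mappings $\rho=m$ and $S=M_0=\{0\}$. The following statements are equivalent:*

- (i) *the residual $m$ satisfies $\mathrm B(\theta,\tau)$ at $\{0\}$ for some $\theta,\tau>0$;*
- (ii) *there is $\gamma>0$ such that $\varphi_{h,0,\lambda}\ge\gamma\|\cdot\|^2$ for every $F\in\mathcal F(m)$;*
- (iii) *for every $F\in\mathcal F(m)$ there is $\gamma>0$ such that $\varphi_{h,0,\lambda}\ge\gamma\|\cdot\|^2$.*

*Proof.* Theorem 4.1 and Proposition 2.1(ii) show that (i) implies (ii), and (ii) clearly implies (iii). We assume that (i) fails and construct a mapping that violates (iii).

*Step 1. Valleys.* Let $0<\delta\le1/64$. Call $(x,W)$ a *$\delta$-valley* if $x\ne0$, the set $W$ is open and connected, $\operatorname{dist}(x,W)<\delta\|x\|$, and

$$0\in W\subset O:=\{y:\operatorname{dist}(y,[0,x])<2\delta\|x\|,\ m(y)<\delta\|x\|\}.$$

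A $\delta$-valley is also a $\delta'$-valley for $\delta\le\delta'\le1/64$.

A $\delta$-valley exists for every such $\delta$. Indeed, since $\mathrm B(\delta,\delta)$ fails, there is $x\ne0$ with no $(\delta\|x\|,\delta\|x\|)$-barrier between $0$ and $x$. Let $W$ be the component of the open set $O$ that contains $0$. Then $\operatorname{bd}W\cap O=\emptyset$, so $m\ge\delta\|x\|$ at all points of $\operatorname{bd}W$ within distance $\delta\|x\|$ of $[0,x]$. As $W$ is not a barrier, $\operatorname{dist}(x,W)<\delta\|x\|$.

*Step 2. A vector field for one valley.* Let $(x,W)$ be a $\delta$-valley, and put $\eta=2\sqrt\delta\le1/4$. We construct a continuous unit vector field $e$ on $\mathbb R^n\setminus\{0\}$ such that

$$e(y)=y/\|y\|\quad\text{unless}\quad\eta\|x\|<\|y\|<\|x\|, \tag{4.4}$$

$$\langle e(y),y\rangle\ge\eta\|y\|/4, \tag{4.5}$$

$$m(y)\langle e(y),x/4-y\rangle\le(L+1)\sqrt\delta\,\|x\|^2. \tag{4.6}$$

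Replacing $m(y)$ by $m(\|x\|y)/\|x\|$ and rotating, we may assume that $x=(1,0)$ in coordinates $y=(a,u)\in\mathbb R\times\mathbb R^{n-1}$. Then $W\subset\{\|u\|<2\delta\}$.

The set $W$ contains a smooth embedded arc from $0$ to a point with $a>3/4$. By Sard's theorem, the coordinate $a$ on this arc has regular values $a_0\in(0,8\eta^2)$ and $a_1\in(1/2,3/4)$. Let $J$ be the subarc that ends at the first point with $a=a_1$ and starts at the last earlier point with $a=a_0$. Apply Lemma 2.3 with $D=\{\|u\|\le2\delta\}$.

Multiply the resulting map by a continuous $[0,1]$-valued function that vanishes near $J$ and equals $1$ outside $W$. Extend the product by $0$ on $J$, by $u/\|u\|$ for $\|u\|\ge2\delta$, and then constantly in $a$ on each side of $[a_0,a_1]$. This gives a continuous map $N:\mathbb R^n\to\{0\}\times\mathbb R^{n-1}$ such that

$$\|N(y)\|\le1,\qquad\langle N(y),y\rangle\ge-2\delta,\qquad\forall y,$$

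and $\|N(y)\|=1$ whenever $a_0\le a\le a_1$ and $y\notin W$.

Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[2\eta,1/2]$ and to $0$ outside $(\eta,1)$. For $y\ne0$, put

$$G(y)=\eta\frac y{\|y\|}+\psi(\|y\|)N(y).$$

Where $\psi(\|y\|)>0$, we have $2\delta=\eta^2/2\le\eta\|y\|/2$. Hence $\langle G(y),y\rangle\ge\eta\|y\|/2$ for all $y\ne0$. Since also $\|G\|\le2$, the field $e=G/\|G\|$ is well defined and satisfies (4.4) and (4.5).

As $N(y)$ is orthogonal to $x$,

$$\langle G(y),x/4-y\rangle\le\frac{\eta\,(a-2\|y\|^2)}{4\|y\|}\le\frac\eta4. \tag{4.7}$$

It therefore suffices to check (4.6) when $a>2\|y\|^2$, which forces $\|y\|<1/2$. Note that $\langle e(y),x/4-y\rangle\le1/4$ by (4.5). There are three cases.

- If $\|y\|\le2\eta$, the left side of (4.6) is at most $L\eta/2=L\sqrt\delta$.
- If $y\in W$, it is at most $\delta/4$.
- Otherwise $\psi(\|y\|)=1$, $a_0<8\eta^2<a<a_1$ and $\|N(y)\|=1$. Then $\|G(y)\|\ge3/4$, and (4.7) bounds the left side by $(L/2)(\eta/3)$.

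This proves (4.6).

*Step 3. Combining the valleys.* Take $\delta_k$-valleys $(x_k,W_k)$ with $\delta_k\to0$. Each $W_k$ contains a point of norm $\|x_k\|/2$ at which $m<\delta_k\|x_k\|$. Since $m$ is continuous and positive away from $0$, the numbers $\|x_k\|$ have no cluster point in $(0,\infty)$. We may thus assume that $\|x_k\|\to0$ or $\|x_k\|\to\infty$.

In the second case, discard finitely many terms and replace $\delta_k$ by $\max\{\delta_k,\|x_k\|^{-1/2}\}$, so that $\delta_k\to0$ and $\delta_k\|x_k\|\to\infty$. In either case, after passing to a subsequence, any two distinct indices $j,k$ satisfy

$$\|x_j\|\le\delta_k\|x_k\|\quad\text{or}\quad\|x_k\|\le\delta_j\|x_j\|.$$

Let $\eta_k$ and $e_k$ be given by Step 2. The annuli $A_k=\{\eta_k\|x_k\|\le\|y\|\le\|x_k\|\}$ are disjoint and form a locally finite family in $\mathbb R^n\setminus\{0\}$. Put $e=e_k$ on $A_k$ and $e(y)=y/\|y\|$ elsewhere. By (4.4) and (4.5), the mapping $F=me$, with $F(0)=0$, belongs to $\mathcal F(m)$.

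Fix $k$ and $y\ne0$. We claim that
$$\langle F(y),x_k/4-y\rangle\le(L+1)\sqrt{\delta_k}\,\|x_k\|^2.$$

- If $y$ lies in no $A_j$ with $j\ne k$, then $e(y)=e_k(y)$ and (4.6) applies.
- If $y\in A_j$ and $\|x_j\|\le\delta_k\|x_k\|$, the left side is at most $m(y)\|x_k\|/4\le L\delta_k\|x_k\|^2/4$.
- If $y\in A_j$ and $\|x_k\|\le\delta_j\|x_j\|$, then (4.5) gives $\langle e(y),y\rangle\ge\eta_j^2\|x_j\|/4=\delta_j\|x_j\|\ge\|x_k\|$. The left side is then negative.

Consequently,
$$\varphi_{h,0,\lambda}(x_k/4)\le h_0(x_k/4)\le(L+1)\sqrt{\delta_k}\,\|x_k\|^2.$$
Since $\delta_k\to0$, statement (iii) fails. ∎

The next example shows that (Q) cannot be omitted from Theorem 4.1 or Theorem 4.2(i) in any infinite dimensional Hilbert space.

**Example 4.2.** Let $\dim\mathbb H=\infty$ and $\Phi=0$. Let $e$ be a unit vector, and let $P$ be the orthogonal projection onto $e^\perp$. The unit sphere of an infinite dimensional normed space is a retract of the closed unit ball [9]. Hence there is a continuous map $R$ from $e^\perp$ to its unit sphere with $R(u)=u/\|u\|$ for $\|u\|\ge1$. It satisfies $\langle R(u),u\rangle\ge-1$ for all $u$. Put $\varepsilon(y)=\frac14\exp(-1/\|y\|)$, $F(0)=0$, and

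$$F(y)=2\|y\|\,R\Big(\frac{Py}{\varepsilon(y)\|y\|}\Big)+4\varepsilon(y)\,y,\qquad y\ne0.$$

Then $F$ is continuous, $\|y\|\le\|F(y)\|\le3\|y\|$, and $\langle F(y),y\rangle\ge2\varepsilon(y)\|y\|^2$. Thus $S=M_0=\{0\}$ and $\rho\ge d_0$. However, for $b>0$,
$$\langle F(y),be-y\rangle\le\varepsilon(y)\big(4b\|y\|-2\|y\|^2\big),$$
and the right side is positive only if $\|y\|<2b$. Hence
$$\varphi_{h,0,\lambda}(be)\le h_0(be)\le\tfrac12b^2\exp(-1/(2b)).$$
So not even a local Hölder error bound holds.

Finally, [18, Theorem 4.1] gives a bound like (1.2) for the Moreau–Yosida regularization $\varphi_{f,\alpha,\lambda}$ of the primal gap function

$$f_\alpha(x)=\inf_{u\in F(x)}\ \sup_{y\in\operatorname{dom}\Phi}\Big\{\langle u,x-y\rangle+\Phi(x)-\Phi(y)-\frac1{2\alpha}\|x-y\|^2\Big\}.$$

That bound does not extend to the hypotheses of Theorem 4.1 or Theorem 4.2(i).

**Example 4.3.** Let $K=\{y\in\mathbb R^2:y_2\ge0\}$, $\Phi=\delta_K$, and

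$$F(y)=\big(\|y\|+\max\{0,|y_1|^{1/2}-|y_2|^{1/4}\}\big)\big(\operatorname{sgn}(y_1)|y_1|^{1/2},\,1\big).$$

This mapping is continuous, and $\langle F(y),y\rangle\ge0$ on $K$. If $y_2>0$, then $\rho(y)=\|F(y)\|\ge\|y\|$. If $y_2=0$, then $\rho(y)\ge|F_1(y)|\ge\|y\|$. Thus $S=M_0=\{0\}$, and Theorem 4.2(i) gives
$$\varphi_{h,0,\lambda}(x)\ge\frac{\lambda}{1+4\lambda}\|x\|^2,\qquad\forall x\in\mathbb R^2.$$
At $z=(a,a^2)$ with $a>0$, we have $F(z)=\|z\|(a^{1/2},1)$. For all $\alpha,\lambda>0$, it follows that

$$\varphi_{f,\alpha,\lambda}(z)\le f_\alpha(z)\le\frac\alpha2F_1(z)^2+F_2(z)z_2=O(\|z\|^3)\qquad(a\downarrow0).$$

Hence $\varphi_{f,\alpha,\lambda}$ has no quadratic lower bound, whatever the parameters.
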